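\documentclass[reprint,amsmath,amssymb,aps,pre,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\alb}{\alpha_c^{lb}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A Short Proof of the Exponential Capacity of Dense Associative Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dense associative memory with log-sum-exp energy stores $P=e^{\alpha N}$
random patterns on $N$ neurons. Using the random energy model, Lucibello and
M\'ezard obtained the threshold $\alpha_1$ for retrieving a typical pattern, a
lower bound on the load at which all patterns are retrieved, and a critical
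angle for one-step recall. In this work we give a short, self-contained proof
of these results for rotationally invariant ensembles. All three follow from
the mean of a single truncated Boltzmann weight, and the condensed and
uncondensed phases are treated together. The threshold takes the form
$\alpha_1=\max_{0\le t\le\lambda}[t-\zeta(t)]$, with $\lambda$ the interaction
strength and $\zeta$ the cumulant generating function of an overlap. We prove
both sides of this transition for the dynamics itself, and we evaluate the
formulas for spherical and Gaussian patterns.
\end{abstract}

\maketitle

\section{Introduction}

In Hopfield's model \cite{Hopfield}, a memory is a valley of an energy
function, and recall is a descent to its bottom. With pair interactions the
number of such memories is proportional to the number $N$ of neurons
\cite{AGS}. Interactions of higher order make it a power of $N$
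\cite{Gardner,Krotov}, and exponential ones make it exponential
\cite{Demircigil,Ramsauer}. The model of Ramsauer et al.\ \cite{Ramsauer} has
continuous neurons, and its update rule is the attention operation of
Transformers.

The capacity of this model was computed by Lucibello and M\'ezard \cite{LM},
who saw that the patterns competing with a given one form a Random Energy Model
(REM) \cite{Derrida}. Their derivation, which they describe as partially
non-rigorous, has four stages: the G\"artner--Ellis theorem for the overlaps,
first and second moments for the density of levels, Laplace's method in each of
the two phases of the REM, and, for the retrieval of all patterns, the large
deviation principle of Ref.~\cite{FFM}. The REM free energy itself is known
rigorously \cite{OP,JR}. The thresholds have since been rederived by physical
arguments and extended to finite temperature \cite{Ota,Petrova}, and
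Ref.~\cite{Park} proves one-step thresholds for attention with hierarchically
correlated scores.

We consider $P=\lceil e^{\alpha N}\rceil$ independent and identically
distributed patterns $\bxi^\mu\in\mathbb{R}^N$, with $\alpha>0$. For
$\lambda>0$ the energy is $E(\bx)=\frac12\norm{\bx}^2-F(\bx)$, where
\begin{equation}
F(\bx)=\frac1\lambda\log\sum_{\mu=1}^P e^{\lambda\bx\cdot\bxi^\mu}
\end{equation}
is convex. Gradient descent with unit step iterates the map
\begin{equation}
T(\bx)=\nabla F(\bx)=\sum_\mu a^\mu\bxi^\mu,\qquad
a^\mu=e^{\lambda[\bx\cdot\bxi^\mu-F(\bx)]}.
\end{equation}
Write $B(\by,\delta)$ for the closed ball of center $\by$ and radius
$\delta\sqrt N$. A pattern $\bxi^\mu$ is \emph{$(\delta,\epsilon)$-retrieved}
if every trajectory started in $B(\bxi^\mu,\delta)$ converges to a point of
$B(\bxi^\mu,\epsilon)$. As in Ref.~\cite{LM}, the basin should be extensive and
the error should vanish, so $\delta$ is fixed and $\epsilon\to0$.

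The law of a pattern is assumed to be rotationally invariant, with
$\norm{\bxi}^2/N\to1$ in probability. We also assume that
\begin{equation}
\zeta(t)=\lim_{N\to\infty}\frac1N\log\EE\,e^{t\sqrt N\xi_1}
\end{equation}
exists for all real $t$ and is finite, differentiable and strictly convex.
These are the working assumptions of Ref.~\cite{LM}, where concentration of the
norm is used implicitly. ``With high probability'' (w.h.p.) means with
probability tending to one as $N\to\infty$.

In this paper we replace the four stages above by one observation. A sum of
independent weights $Y^\mu\ge0$ is large or small according to the size of
$\sum_\mu\EE\min(1,Y^\mu)$, and for Boltzmann weights one change of measure
gives this quantity in both phases. The tools are old. The change of measure is
that of Cram\'er and Chernoff \cite{Chernoff}. Truncated means of this kind are
standard in random coding \cite{PPV}, including the analysis of decoders that
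sample from a softmax \cite{Scarlett,Merhav}. The thresholds, the separation of
signal from noise and the union bound over patterns are those of
Ref.~\cite{LM}. We add the short route to them, and a proof that the dynamics
fails above $\alpha_1$, which we have not found elsewhere. We treat the general
ensemble first and the examples afterwards.

\section{Retrieval of one typical pattern}
\label{sec:typical}

Single out $\bxi^1$, and define the noise and the margin by
\begin{equation}
\Phi(\bx)=\frac1{\lambda N}\log\sum_{\mu\ge2}e^{\lambda\bx\cdot\bxi^\mu},
\quad
\Delta(\bx)=\frac{\bx\cdot\bxi^1}{N}-\Phi(\bx).
\end{equation}
The attention paid to $\bxi^1$ is $a^1=1/(1+e^{-\lambda N\Delta})$. The limit
of the noise will be
\begin{equation}
\phi_\alpha(\rho)=\min_{0<t\le\lambda}\frac{\alpha+\zeta(t\rho)}{t}.
\label{eq:phi}
\end{equation}
This expression is obtained with replicas in Ref.~\cite{LM}. The minimizer is
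$t=\lambda$ in the uncondensed phase and is interior in the condensed one.

\begin{lemma}\label{lem:noise}
Let $\bx$ be independent of $\bxi^2,\dots,\bxi^P$, with
$\norm{\bx}=\rho\sqrt N$. Then $\Phi(\bx)\to\phi_\alpha(\rho)$ in probability.
Moreover, for all $u>\phi_\alpha(\rho)$ and $t\ge0$,
\begin{equation}
\PP\big(\Phi(\bx)>u\big)\le e^{N[\alpha+\zeta(t\rho)-tu]+o(N)}.
\label{eq:tail}
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:noise}. To move $\bx$ we need a bound on the
norms. The unit sphere has a $\frac12$-net of at most $5^N$ points $\mathbf v$,
and $\norm{\bxi}\le2\max_{\mathbf v}\mathbf v\cdot\bxi$. With
$K=2(\alpha+\zeta(1)+2)$, Markov's inequality therefore gives
\begin{equation}
P\,\PP\big(\norm{\bxi}>K\sqrt N\big)\le
5^Ne^{N[\alpha+\zeta(1)-K/2]+o(N)}\to0.
\label{eq:K}
\end{equation}
Thus the event $\cG$ that all patterns have norm at most $K\sqrt N$ holds
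w.h.p. The gradients of $F$ and $N\Phi$ are averages of patterns. Hence, on
$\cG$, moving $\bx$ by $\delta\sqrt N$ changes $F/N$ and $\Phi$ by at most
$K\delta$, and $\Delta$ by at most $2K\delta$. In particular
$\Phi(\rho\bxi^1)\to\phi_\alpha(\rho)$ in probability for each $\rho>0$.

It follows that $\Delta(\bxi^1)\to1-\phi_\alpha(1)$. By Eq.~\eqref{eq:phi} this
limit is positive for $\alpha<\alpha_1$ and negative for $\alpha>\alpha_1$,
where
\begin{equation}
\alpha_1(\lambda)=\max_{0\le t\le\lambda}\,[\,t-\zeta(t)\,].
\label{eq:alpha1}
\end{equation}
So $a^1(\bxi^1)$ jumps from $1$ to $0$ at
$\alpha_1=\sup\{\alpha:\phi_\alpha(1)<1\}$, which is the criterion of
Ref.~\cite{LM}. We now turn it into a statement about trajectories.

\begin{theorem}\label{thm:typical}
(a) If $\alpha<\alpha_1$, there are $\delta,c>0$ such that $\bxi^1$ is
$(\delta,e^{-cN})$-retrieved w.h.p.

(b) If $\alpha>\alpha_1$, then for every $\delta>0$ and every $\epsilon_N\to0$
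the probability that $\bxi^1$ is $(\delta,\epsilon_N)$-retrieved tends to zero.
If also $\zeta'(\lambda)\ne1$, then w.h.p.\ some ball of extensive radius
around $\bxi^1$ contains no fixed point of $T$.
\end{theorem}

Part (a) follows at once from the contraction argument of Ref.~\cite{Ramsauer},
in the following form.

\begin{lemma}\label{lem:trap}
Let $\gamma>0$, and let $N$ be large in terms of $\gamma,K,\lambda$. On $\cG$,
if $\Delta(\bxi^1)\ge2\gamma$, then $\bxi^1$ is
$(\gamma/2K,\,2Ke^{-\lambda\gamma N})$-retrieved.
\end{lemma}

\begin{proof}
We have $1-a^1\le e^{-\lambda N\Delta}$. The Jacobian of $T$ is $\lambda$ times
the covariance matrix of the patterns under the weights $a^\mu$, so its norm is
at most $\lambda\sum_\mu a^\mu\norm{\bxi^\mu-\bxi^1}^2$. Therefore
\begin{equation}
\begin{split}
\norm{T(\bx)-\bxi^1}&\le2K\sqrt N\,e^{-\lambda N\Delta(\bx)},\\
\norm{\nabla T(\bx)}&\le4\lambda K^2N\,e^{-\lambda N\Delta(\bx)}.
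\end{split}
\label{eq:step}
\end{equation}
On $B(\bxi^1,\gamma/2K)$ we have $\Delta\ge\gamma$. So $T$ is a contraction of
this ball into itself, and its fixed point lies in
$B(\bxi^1,2Ke^{-\lambda\gamma N})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typical}(b)]
Here $\phi_\alpha(1)>1$. Suppose that $\zeta'(\lambda)\ne1$, and let $\tau$
attain the minimum in Eq.~\eqref{eq:phi} at $\rho=1$. If $\tau<\lambda$,
stationarity gives $\zeta'(\tau)=\phi_\alpha(1)>1$. So $\zeta'(\tau)\ne1$ in
either case. The function $\rho\mapsto[\alpha+\zeta(\tau\rho)]/\tau$ lies above
$\phi_\alpha$, touches it at $\rho=1$, and has slope $\zeta'(\tau)$ there. We
can thus fix $\rho$ near $1$ with
\begin{equation}
\max\{\rho,\phi_\alpha(\rho)\}<\phi_\alpha(1)+\rho-1.
\label{eq:gap}
\end{equation}
Consider
\begin{equation}
D(\bx)=\frac1N\Big[F(\bx)+(\rho-1)\norm{\bx}^2-F(\rho\bx)\Big].
\end{equation}
At a fixed point $\nabla F(\bx)=\bx$, and convexity of $F$ gives $D(\bx)\le0$.
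But $F/N=\max\{\bx\cdot\bxi^1/N,\Phi\}+O(1/N)$, so by Eq.~\eqref{eq:gap}
$D(\bxi^1)$ converges in probability to a positive number. On $\cG$ we have
$|D(\bx)-D(\bxi^1)|\le C\delta$ for $\bx\in B(\bxi^1,\delta)$ and $\delta\le1$,
with $C$ independent of $N$. Hence w.h.p.\ $D>0$ on a ball of extensive radius,
which then contains no fixed point and so no limit of a trajectory.

At most one value of $\lambda$ has $\zeta'(\lambda)=1$. There the radial force
vanishes to leading order, and we argue by symmetry instead in
Appendix~\ref{app:marginal}.
\end{proof}

\section{Simultaneous retrieval of all patterns}
\label{sec:all}

Let $\alpha_c\le\alpha_1$ be the supremum of the loads at which w.h.p.\ every
pattern is retrieved. Patterns of atypical length now matter. Following
Ref.~\cite{LM}, we suppose that $\norm{\bxi}/\sqrt N$ obeys a large deviation
principle with a lower semicontinuous rate function $\tilde I$. We use only the
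upper bound. Put $s(q)=\sup_{t\ge0}[tq-\zeta(t)]$, and let $\alb$ be the
supremum of the loads such that, for every $r$ with $\tilde I(r)\le\alpha$,
\begin{equation}
\phi_\alpha(r)<r^2\quad\text{and}\quad\tilde I(r)+s(r)>2\alpha.
\label{eq:C}
\end{equation}
The first inequality says that a pattern of length $r\sqrt N$ beats its typical
noise. The second excludes a pair in which one pattern overwhelms the other.
The requirement becomes weaker as $\alpha$ decreases.

\begin{theorem}\label{thm:all}
If $\alpha<\alb$, there are $\delta,c>0$ such that w.h.p.\ all patterns are
$(\delta,e^{-cN})$-retrieved. Hence $\alpha_c\ge\alb$.
\end{theorem}

\begin{proof}
Write $\bxi^1=r_1\by$ with $r_1\ge0$ and $\norm{\by}^2=N$. We claim that each
$r\in[0,K]$ has a neighborhood $U$ and a $\gamma>0$ such that
\begin{equation}
\PP\big(\cG,\ r_1\in U,\ \Delta(\bxi^1)<2\gamma\big)=o(1/P).
\label{eq:local}
\end{equation}
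Finitely many such $U$ cover $[0,K]$. Taking the smallest $\gamma$, a union
bound over the patterns and Lemma~\ref{lem:trap} then finish the proof.

If $\tilde I(r)>\alpha$, a small enough $U$ has $\PP(r_1\in U)=o(1/P)$.
Otherwise Eq.~\eqref{eq:C} holds. In particular $r>0$, so
$s(r)=\sup_{t\ge0}[tr^2-\zeta(tr)]$. We can therefore choose $t\ge0$,
$u\in(\phi_\alpha(r),r^2)$ and $\eta>0$ with
\begin{equation}
\tilde I(r)-\eta+tu-\zeta(tr)>2\alpha.
\end{equation}
On $\cG$ we have $\Delta(\bxi^1)\ge r_1^2-\Phi(r\by)-K|r_1-r|$. For small $U$
and $\gamma$, the event in Eq.~\eqref{eq:local} thus forces $\Phi(r\by)>u$,
and moreover $\PP(r_1\in U)\le e^{-N[\tilde I(r)-\eta]}$ for large $N$.
Applying Eq.~\eqref{eq:tail} conditionally on $\bxi^1$, we bound the
probability in Eq.~\eqref{eq:local} by
\begin{equation}
e^{-N[\tilde I(r)-\eta+tu-\zeta(tr)-\alpha]+o(N)}=o(1/P).
\end{equation}
This proves the claim.
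\end{proof}

Theorem~\ref{thm:all} contains the bound of Ref.~\cite{LM}. That bound is the
supremum of the $\alpha'$ for which $\inf_r[\tilde I(r)+J(r)]>\alpha'$, where
$J(r)=0$ if $\phi_{\alpha'}(r)>r^2$ and $J(r)=s(r)-\alpha'$
otherwise.\footnote{Ref.~\cite{LM} has $\inf_{q>r}s(q)$ in place of $s(r)$. The
two agree. Being convex and lower semicontinuous, $s$ could jump only at
$m=\sup\zeta'$, if this is finite. In that case $\zeta(t)\le mt$ for $t\ge0$,
and Eq.~\eqref{eq:K} with a finer net and large $t$ shows that norms above
$(m+\eta)\sqrt N$ are superexponentially rare for each $\eta>0$. Then $\zeta(t)$
is at most the spherical function \eqref{eq:sph} evaluated at $mt$, which
forces $s(m)=\infty$.}
Take such an $\alpha'$, any $\alpha<\alpha'$, and $r$ with
$\tilde I(r)\le\alpha$. Then $J(r)>0$, so
$\phi_\alpha(r)<\phi_{\alpha'}(r)\le r^2$ and $\tilde I(r)+s(r)>2\alpha'$. This
gives Eq.~\eqref{eq:C}.

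\section{Size of the attraction basins}

The same margin governs recall from a distant starting point.

\begin{theorem}\label{thm:basin}
Let $\bx_0$ be independent of $\bxi^2,\dots,\bxi^P$, with norm $\rho\sqrt N$
and at angle $\theta$ from $\bxi^1$. If $\rho\cos\theta>\phi_\alpha(\rho)$,
then w.h.p.\ $T(\bx_0)$ is exponentially close to $\bxi^1$. If in addition
$\alpha<\alpha_1$, the trajectory converges to the fixed point of
Theorem~\ref{thm:typical}(a). If $\rho\cos\theta<\phi_\alpha(\rho)$, then
w.h.p.\ $a^1(\bx_0)$ is exponentially small.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:noise}, $\Delta(\bx_0)\to\rho\cos\theta-\phi_\alpha(\rho)$ in
probability. If the limit is positive, use Eq.~\eqref{eq:step} and
Theorem~\ref{thm:typical}(a). If it is negative, use
$a^1\le e^{\lambda N\Delta}$.
\end{proof}

The critical angle for one-step recall is therefore given by
$\cos\theta_c=\phi_\alpha(\rho)/\rho$. When the minimizer in Eq.~\eqref{eq:phi}
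is interior, stationarity gives $\cos\theta_c=\zeta'(t\rho)$ and
$s(\cos\theta_c)=\alpha$, so the angle no longer depends on $\lambda$.

\section{Applications to two ensembles}

For \emph{spherical patterns}, $q=\xi_1/\sqrt N$ has density proportional to
$(1-q^2)^{(N-3)/2}$. Hence $s(q)=-\frac12\log(1-q^2)$ for $0\le q<1$, and
\begin{equation}
\zeta(t)=\frac{\sqrt{1+4t^2}-1}{2}-\frac12\log\frac{1+\sqrt{1+4t^2}}{2}.
\label{eq:sph}
\end{equation}
Since $\zeta'(t)=2t/(1+\sqrt{1+4t^2})<1$, the maximum in Eq.~\eqref{eq:alpha1}
is at $t=\lambda$, and there is no marginal case. Only $r=1$ enters
Eq.~\eqref{eq:C}, and $s(1)=\infty$. Thus
\begin{equation}
\alpha_c=\alb=\alpha_1=\lambda-\zeta(\lambda).
\end{equation}
At large $\lambda$ the critical angle satisfies
$\cos\theta_c=\sqrt{1-e^{-2\alpha}}$.

For \emph{Gaussian patterns}, $\zeta(t)=t^2/2$, so
\begin{equation}
\alpha_1=\begin{cases}\lambda-\lambda^2/2,&\lambda<1,\\
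1/2,&\lambda\ge1.\end{cases}
\end{equation}
Here $s(r)=r^2/2$ and $\tilde I(r)=\frac12(r^2-1)-\log r$. The first inequality
in Eq.~\eqref{eq:C} reads $\alpha<r^2\alpha_1$. It holds for all $r$ with
$\tilde I(r)\le\alpha$ exactly when $\alpha<z\alpha_1$, where $z\in(0,1)$ is
the root of $z-1-\log z=2\alpha_1z$. For the second inequality, $\tilde I+s$
attains its minimum $\frac12\log2$ at $r^2=\frac12$, where
$\tilde I<\frac14\log2$. Therefore
\begin{equation}
\alb=\min\big\{z\alpha_1,\ \tfrac14\log2\big\}.
\end{equation}
The two branches meet at $\lambda\simeq0.701$, in agreement with
Ref.~\cite{LM}. At large $\lambda$, $\cos\theta_c=\sqrt{2\alpha}$ for
$\alpha<1/2$.

\section{Conclusions}

The threshold $\alpha_1$, the bound $\alb$ and the angle $\theta_c$ all follow
from the growth rate of one truncated mean. Neither the density of levels of
the REM nor the large deviation principle for its free energy is needed. We
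have not treated the subexponential loads also discussed in Ref.~\cite{LM}.
Nor have we addressed two questions left open there: whether $\alpha_c=\alb$
for Gaussian patterns, and whether several steps of the dynamics can recall a
pattern from beyond $\theta_c$.

\onecolumngrid
\appendix

\section{Computation of the noise term}
\label{app:noise}

We prove Lemma~\ref{lem:noise}. Condition on $\bx$, fix a real $u$, and put
\begin{equation}
X^\mu=\bx\cdot\bxi^\mu-Nu+\frac2\lambda\log N,\qquad
S=\sum_{\mu\ge2}e^{\lambda X^\mu},\qquad
V^\mu=\min\big(1,e^{\lambda X^\mu}\big),\qquad
Q=\sum_{\mu\ge2}\EE V^\mu.
\end{equation}
Then $\Phi(\bx)>u$ if and only if $S>N^2$. We write $X,V$ for a generic term.
By rotational invariance,
$\frac1N\log\EE e^{tX}\to\psi(t):=\zeta(t\rho)-tu$ for every real $t$.

\subsection{The truncated mean controls the sum}

We have $S\ge\sum_\mu V^\mu$, with equality unless some $X^\mu$ is positive. On
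$[0,1]$, $e^{-v}\le1-v/2$ and $e^v\le1+2v$. Markov's inequality for
$\exp(\mp\sum_\mu V^\mu)$, together with $\PP(X>0)\le\EE e^{tX}$, gives
\begin{equation}
\PP(S\le N^2)\le e^{N^2-Q/2},\qquad
\PP(S>N^2)\le P\,\EE e^{tX}+e^{2Q-N^2}\quad(t\ge0).
\label{eq:two}
\end{equation}

\subsection{The size of the truncated mean}

Let $\PP_t$ be the law reweighted by $e^{tX}/\EE e^{tX}$. For every real $t$,
\begin{equation}
X/N\to\psi'(t)\quad\text{in $\PP_t$-probability}.
\label{eq:tilt}
\end{equation}
Indeed, Markov's inequality bounds $\PP_t(X/N\ge\psi'(t)+\eta)$ by
$e^{N[\psi(t+h)-\psi(t)-h\psi'(t)-h\eta]+o(N)}$, and the bracket is negative
for small $h>0$. The other tail is the same with $h<0$.

Now let $\tau$ minimize $\psi$ on $[0,\lambda]$, and write
\begin{equation}
\EE V=\EE e^{\tau X}\cdot\EE_\tau\min\big(e^{-\tau X},e^{(\lambda-\tau)X}\big).
\end{equation}
The minimum inside the expectation is at most $1$. Minimality of $\tau$ gives
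$-\tau\psi'(\tau)\ge0$ and $(\lambda-\tau)\psi'(\tau)\ge0$. So by
Eq.~\eqref{eq:tilt} the same minimum is at least $e^{-o(N)}$ with
$\PP_\tau$-probability tending to one. Therefore
\begin{equation}
\frac1N\log Q\to\alpha+\psi(\tau)
=\min_{0\le t\le\lambda}\big[\alpha+\zeta(t\rho)-tu\big].
\end{equation}

By Eq.~\eqref{eq:phi}, this limit is positive if $u<\phi_\alpha(\rho)$ and
negative if $u>\phi_\alpha(\rho)$. In the first case $Q$ is exponentially
large, and the first bound in Eq.~\eqref{eq:two} gives $\Phi(\bx)>u$ w.h.p. In
the second case $Q\to0$, and the second bound gives Eq.~\eqref{eq:tail}, whose
right side tends to zero for $t=\tau$. \qed

\section{The marginal interaction strength}
\label{app:marginal}

It remains to prove Theorem~\ref{thm:typical}(b) when $\zeta'(\lambda)=1$,
which for Gaussian patterns means $\lambda=1$. We show that $\bxi^1$ is too
weak to make its own neighborhood deeper than the neighboring ones. We use
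Sperner's theorem \cite{Sperner}: a family of subsets of an $n$-element set,
none containing another, has at most $\binom{n}{\lfloor n/2\rfloor}$ members.
Its use for anti-concentration is due to Erd\H{o}s \cite{Erdos}.

\subsection{Comparison with neighboring balls}

Write $e^{-\lambda E(\bx)}=\sum_\mu w(\bx,\bxi^\mu)$, with
$w(\bx,\bxi)=e^{\lambda\bx\cdot\bxi-\lambda\norm{\bx}^2/2}$. This sum does not
decrease along a trajectory, because convexity of $F$ gives
$E(T(\bx))\le E(\bx)-\frac12\norm{T(\bx)-\bx}^2$. Choose $\eta_N\to0$ such that
$|\norm{\bxi^1}/\sqrt N-1|\le\eta_N$ w.h.p., and condition on such a $\bxi^1$.
For all $\bx$,
\begin{equation}
w(\bx,\bxi^1)\le b:=e^{\lambda\norm{\bxi^1}^2/2}=e^{\lambda N/2+o(N)}.
\end{equation}
Fix $k\ge2$, and $\kappa\in(0,1)$ with $2(1-\kappa)<\delta^2$. Take vectors
$\by_1,\dots,\by_k$ of norm $\sqrt N$, with $\by_1$ along $\bxi^1$ and
$\by_i\cdot\by_j=\kappa N$ for $i\ne j$. Set
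\begin{equation}
B_j=B(\by_j,\epsilon_N+\eta_N),\qquad
M_j=\max_{\bx\in B_j}\sum_{\mu\ge2}w(\bx,\bxi^\mu).
\end{equation}
For large $N$, each $B_j$ lies in $B(\bxi^1,\delta)$, and $B_1$ contains
$B(\bxi^1,\epsilon_N)$. Retrieval thus implies $M_j\le M_1+b$ for all $j$. Then
either $M_1$ is strictly the largest, or $|M_j-M_1|\le b$ for some $j\ne1$. By
rotational invariance the $M_j$ are exchangeable, so retrieval has probability
at most
\begin{equation}
\frac1k+k\,\PP\big(|M_2-M_1|\le b\big).
\end{equation}
As $k$ is arbitrary, it suffices to show that the last probability tends to
zero.

\subsection{Near ties are unlikely}

Here $\alpha>\alpha_1=\lambda\zeta'(\lambda)-\zeta(\lambda)$. Since $\zeta'$ is
continuous and strictly increasing, there are $t>\lambda$ and $v$ with
$1<v<\zeta'(t)$ and $t\zeta'(t)-\zeta(t)<\alpha$. Equation~\eqref{eq:tilt} then
gives
$P\,\PP(\by_2\cdot\bxi\ge vN)\ge e^{N[\alpha+\zeta(t)-t\zeta'(t)]-o(N)}\to\infty$.
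Define
\begin{equation}
\cA=\big\{\bxi:\ \by_2\cdot\bxi\ge vN,\quad
(\by_1-\kappa\by_2)\cdot\bxi\le0,\quad\norm{\bxi}\le K\sqrt N\big\}.
\end{equation}
The second condition costs at most a factor $2$ in probability, because
$\by_1-\kappa\by_2$ is orthogonal to $\by_2$. The third is negligible by
Eq.~\eqref{eq:K}. Hence $P\,\PP(\bxi\in\cA)\to\infty$.

Let $R$ be the reflection exchanging $\by_1$ and $\by_2$. The sets $\cA$ and
$R\cA$ are disjoint, and the binomial number $n$ of patterns $\mu\ge2$ in their
union tends to infinity in probability. Condition on the labels of these $n$
patterns, on their unordered pairs $\{\bxi^\mu,R\bxi^\mu\}$, and on all other
patterns. The set of labels whose pattern lies in $\cA$ is then uniform among
the $2^n$ possibilities. Uniformly in $\bxi\in\cA$ and $\bx\in B_2$, for large
$N$,
\begin{equation}
w(\bx,\bxi)\ge e^{\lambda(v-1/2)N-o(N)}>2b,\qquad
\frac{w(\bx,R\bxi)}{w(\bx,\bxi)}\le e^{-\lambda(1-\kappa)vN+o(N)}\le\frac12.
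\end{equation}
Replacing a pattern $R\bxi$ by $\bxi\in\cA$ thus raises $M_2$ by more than $b$.
Since $B_1=RB_2$, it also lowers $M_1$ by more than $b$. So, of two label sets
one of which strictly contains the other, at most one has $|M_2-M_1|\le b$. By
Sperner's theorem this event has conditional probability at most
$2^{-n}\binom{n}{\lfloor n/2\rfloor}$, which tends to zero. \qed

\end{document}
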